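# Alternating Regret of Continuous Hedge from One Scalar Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

Hait, Li, Luo, and Zhang (2025) proved that continuous Hedge has $O(d^{2/3}T^{1/3}\log^{2/3}T)$ alternating regret on any $T$ bounded convex losses in dimension $d$. Their proof interpolates between consecutive iterates and tracks a variance along the path. We prove the same theorem, for the same algorithm and under the same assumptions, by replacing that analysis with the inequality $z\le\tanh z+\eta^3/3$, valid for $z\le\eta$ and $\eta>0$. The only other ingredients are Jensen's inequality and a short volume comparison. As a complement, a similar pointwise argument shows that an affine combination of two Hedge densities attains the known optimal rate $O(d\log(1+T/d))$.

## 1 Introduction

In Online Convex Optimization (OCO), a learner commits to a point $x_t$ of a convex set and then sees a convex loss $f_t$. *Alternating regret* charges this loss at both $x_t$ and $x_{t+1}$. It controls the convergence to equilibrium when two players of a game update in turn (Wibisono et al., 2022; Cevher et al., 2023).

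Cevher et al. (2023) obtained $o(\sqrt T)$ alternating regret for adversarial linear losses and asked about convex losses. The main theorem of Hait et al. (2025, Theorem 4) settles this question: continuous Hedge achieves $O(d^{2/3}T^{1/3}\log^{2/3}T)$.

The difficult step is to show that consecutive Hedge densities with learning rate $\eta$ satisfy
$$\mathrm{KL}(p_t,p_{t+1})-\mathrm{KL}(p_{t+1},p_t)=O(\eta^3),$$
although each divergence can have order $\eta^2$. Hait et al. join the densities by an exponential family, differentiate its log-partition function twice, and write both divergences as integrals of a variance. They then fold the path at its midpoint, compare the paired variances through total variation, and bound total variation through density ratios.

**Contributions.**

- In Section 3, we give a complete proof of the theorem in which the difficult step takes one line, Eq. (3). Up to scaling and an additive constant, the loss is $z_t=\frac12\log(p_t/p_{t+1})$, and alternating regret integrates it against $p_t+p_{t+1}$. Replacing $z_t$ by $\tanh z_t$ costs a cubic error and turns the integrand into $p_t-p_{t+1}$, whose integral is zero. The proof needs no interpolation, divergences, moments, or derivatives of a partition function.
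- In Section 4, which the main proof does not use, we apply the same method to a different algorithm and recover the optimal rate of Tao and Zheng (2026) and Zhang (2026).

**Related Work.** The cubic cancellation is due to Wibisono et al. (2022), who derive it on the simplex from third-order smoothness of log-sum-exp. One can shorten the proof of Hait et al. in that spirit, by applying the trapezoid rule to the derivative of $s\mapsto\log\int p_te^{-s\eta f_t}$. That route still needs the path, three differentiations under the integral, a remainder formula, and a third-moment bound.

Tao and Zheng (2026) and Zhang (2026) show that the minimax alternating regret is $\Theta(d\log(1+T/d))$. Both add a quadratic correction to the Hedge potential and establish concavity by computing second derivatives. Their upper bounds concern modified algorithms, so they do not imply the theorem about continuous Hedge. Nan and Kroer (2026) prove logarithmic regret for unmodified alternating mirror descent, but for self-play in bilinear zero-sum games rather than against an adversary.

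Our ingredients are classical. The identity for $\tanh z_t$ is the formula $\log(a/b)=2\operatorname{artanh}\frac{a-b}{a+b}$. Comparing divergences through their integrands is a standard technique (Sason and Verdú, 2016), and Audenaert (2013) studies the asymmetry of relative entropy in its own right. Shifting the loss so that it telescopes is the usual mix-loss decomposition (see de Rooij et al., 2014). The volume comparison goes back to Blum and Kalai (1999) and also underlies the proof of Hait et al. What we add is the observation that a pointwise comparison suffices for alternating regret.

## 2 Preliminaries

**General Notations.** The set $\mathcal X\subset\mathbb R^d$ is convex with finite positive volume, as the definition of continuous Hedge requires. (For a lower-dimensional set, work in its affine hull.) Integrals are over $\mathcal X$ with respect to Lebesgue measure unless indicated otherwise, and logarithms are natural.

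We use Jensen's inequality in the following form. If $p$ is a positive probability density on $\mathcal X$, then its mean $\bar x$ lies in the interior of $\mathcal X$, and $h(\bar x)\le\int ph$ for every bounded convex $h$.

**Alternating Regret.** In round $t$, the learner picks $x_t\in\mathcal X$ and an adversary then reveals a convex function $f_t:\mathcal X\to[-1,1]$. After round $T$, the learner picks one more point $x_{T+1}$. Define
$$\mathrm{Reg}_{\mathrm{Alt}}(u)=\sum_{t=1}^T\big(f_t(x_t)+f_t(x_{t+1})-2f_t(u)\big),\qquad \mathrm{Reg}_{\mathrm{Alt}}=\sup_{u\in\mathcal X}\mathrm{Reg}_{\mathrm{Alt}}(u).$$
Adding a constant to any $f_t$ leaves these quantities unchanged. Our bounds hold for every loss sequence, so the adversary may be adaptive.

## 3 $\tilde O(T^{1/3})$ Alternating Regret for Continuous Hedge

> **Algorithm 1 (Continuous Hedge).** Given $\eta>0$, in round $t$ form the probability density $p_t(x)\propto\exp\big(-\eta\sum_{\tau<t}f_\tau(x)\big)$ and play its mean $x_t$.

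This formula defines $p_t$ at every point of $\mathcal X$. The following is the theorem of Hait et al., with explicit constants.

**Theorem 1.** *For any convex losses $f_1,\dots,f_T:\mathcal X\to[-1,1]$ and any $\eta>0$, Algorithm 1 satisfies*
$$\mathrm{Reg}_{\mathrm{Alt}}\le\frac{2d\log T}{\eta}+\frac43\eta^2T+4.$$
*In particular, for $T\ge2$, the choice $\eta=\min\{1,(d\log T/T)^{1/3}\}$ gives $\mathrm{Reg}_{\mathrm{Alt}}=O(d^{2/3}T^{1/3}\log^{2/3}T)$.*

**Proof.** Fix $u\in\mathcal X$ and let $z_t=\frac12\log(p_t/p_{t+1})$. This function equals $\frac\eta2f_t$ plus a constant, so it is convex. Since constants cancel in the regret and $\sum_tz_t(u)$ telescopes,
$$\frac\eta2\,\mathrm{Reg}_{\mathrm{Alt}}(u)=\sum_{t=1}^T\big(z_t(x_t)+z_t(x_{t+1})\big)+\log\frac{p_{T+1}(u)}{p_1(u)}.\tag{1}$$

*The sum.* The densities $p_t$ and $p_{t+1}$ have equal mass, so $z_t\le0$ somewhere. Any two values of $z_t$ differ by at most $\eta$, so $z_t\le\eta$ everywhere. The function $z-\tanh z$ vanishes at $0$ and has derivative $\tanh^2z\in[0,z^2]$, so it is at most $\eta^3/3$ for $z\le\eta$. Hence, pointwise on $\mathcal X$,
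$$z_t\le\tanh z_t+\frac{\eta^3}3=\frac{p_t-p_{t+1}}{p_t+p_{t+1}}+\frac{\eta^3}3.\tag{2}$$
By Jensen's inequality and Eq. (2),
$$z_t(x_t)+z_t(x_{t+1})\le\int(p_t+p_{t+1})\,z_t\le\int(p_t-p_{t+1})+\frac{2\eta^3}3=\frac{2\eta^3}3.\tag{3}$$

*The last term.* For $\gamma\in(0,1]$, the set $S=(1-\gamma)u+\gamma\mathcal X$ lies in $\mathcal X$ and has volume $\gamma^d\operatorname{vol}(\mathcal X)=\gamma^d/p_1(u)$. By convexity, each $f_t$ is at most $f_t(u)+2\gamma$ on $S$. Therefore
$$1\ge\int_Sp_{T+1}\ge\gamma^de^{-2\eta\gamma T}\,\frac{p_{T+1}(u)}{p_1(u)}.\tag{4}$$
With $\gamma=1/T$, the last term of Eq. (1) is thus at most $d\log T+2\eta$. Together with Eq. (3), this proves the first claim.

For the second claim, let $B=(d\log T)^{2/3}T^{1/3}$, which exceeds $1/2$ for $T\ge2$. If $d\log T\le T$, the bound just proved equals $\frac{10}3B+4$. Otherwise, $\mathrm{Reg}_{\mathrm{Alt}}\le4T\le4B$. ∎

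The first integral in Eq. (3) is exactly $\frac12\big(\mathrm{KL}(p_t,p_{t+1})-\mathrm{KL}(p_{t+1},p_t)\big)$, so that line proves the central estimate of the original argument.

The proof also covers Hedge over $d$ experts. Integrals become sums, Jensen's inequality is unnecessary, and Eq. (4) is replaced by $p_{T+1}(i)/p_1(i)\le d$. This gives $\frac{2\log d}{\eta}+\frac43\eta^2T$, recovering Theorem 3 of Hait et al., which they attribute to Wibisono et al. (2022).

## 4 Another Algorithm with the Optimal Rate

Hait et al. (2025, Section 5) show that Hedge with a fixed learning rate cannot beat $T^{1/3}$ on the expert problem. The optimal algorithms of Tao and Zheng (2026) and Zhang (2026) offset the curvature of the log-partition function with a quadratic correction. Here we obtain the offset by subtracting a second Hedge density, in the manner of Richardson extrapolation. The analysis then remains pointwise. We do not try to match their constants.

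Keep the densities $p_t$ of Algorithm 1, and set $f_0=0$ and $p_0=p_1$.

> **Algorithm 2 (Extrapolated Hedge).** Let $\eta=1/9$. In round $t$, form the probability density $m_t\propto\sqrt{p_{t-1}p_t}$ and play the mean $x_t$ of $q_t=4m_t-3p_{t-1}$.

**Theorem 2.** *For any convex losses $f_1,\dots,f_T:\mathcal X\to[-1,1]$, each $q_t$ is a positive probability density, and Algorithm 2 satisfies $\mathrm{Reg}_{\mathrm{Alt}}\le22\,d\log(1+T/d)$.*

**Proof.** For the analysis, set $f_{T+1}=0$, so that $p_{T+2}=p_{T+1}$. For $1\le t\le T+1$, let $w_t=\frac12\log(p_{t-1}/p_{t+1})$. Up to additive constants, $w_t$ equals $\frac\eta2(f_{t-1}+f_t)$ and $\log(m_t/p_{t-1})$ equals $-\frac\eta2f_{t-1}$.

A log-ratio of probability densities takes both a nonnegative and a nonpositive value. Hence $|w_t|\le2\eta$ and $|\log(m_t/p_{t-1})|\le\eta$. Since $e^{1/9}\le9/8$,
$$\frac89\le\frac{m_t}{p_{t-1}}\le\frac98,\qquad e^{w_t}\le\frac{81}{64}<\frac43.\tag{5}$$
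In particular, $q_t>0$, and $\int q_t=4-3=1$.

Let $\kappa_t=\log\int m_te^{-w_t}$. Since $m_{t+1}\propto m_te^{-w_t}$, we have $\log(m_t/m_{t+1})=w_t+\kappa_t$. Summed over $1\le t\le T+1$, both $\log(m_t/m_{t+1})$ and $w_t$ telescope to $\log(p_1/p_{T+1})$, because $m_1=p_0=p_1$ and $m_{T+2}=p_{T+2}=p_{T+1}$. Thus $\sum_t\kappa_t=0$. Grouping the regret by the point played gives
$$\frac\eta2\,\mathrm{Reg}_{\mathrm{Alt}}(u)=\sum_{t=1}^{T+1}\big(w_t(x_t)-w_t(u)\big)=\sum_{t=1}^{T+1}\big(w_t(x_t)+4\kappa_t\big)+\log\frac{p_{T+1}(u)}{p_1(u)}.\tag{6}$$

We show that each term of the last sum is nonpositive. Let $\phi(w)=e^{-w}-1+w\ge0$. The function $\phi(2w)-3\phi(w)$ and its derivative vanish at $0$, and its second derivative is $e^{-2w}(4-3e^w)$. Hence $3\phi(w)\le\phi(2w)$ whenever $e^w\le4/3$.

Moreover, $\int p_{t-1}\phi(2w_t)=2\int p_{t-1}w_t$, because $p_{t-1}e^{-2w_t}=p_{t+1}$. Using Jensen's inequality, $\log v\le v-1$, and then Eq. (5),
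$$\begin{aligned}
w_t(x_t)+4\kappa_t&\le\int(4m_t-3p_{t-1})\,w_t+4\int m_t\,(e^{-w_t}-1)\\
&=4\int m_t\,\phi(w_t)-\frac32\int p_{t-1}\,\phi(2w_t)\\
&\le\frac32\int p_{t-1}\big(3\phi(w_t)-\phi(2w_t)\big)\le0.
\end{aligned}$$

Eqs. (6) and (4) now give $\mathrm{Reg}_{\mathrm{Alt}}\le18d\log(1/\gamma)+4\gamma T$ for every $\gamma\in(0,1]$. Take $\gamma=d/(d+T)$. The inequality $\frac{s}{1+s}\le\log(1+s)$ at $s=T/d$ shows that $\gamma T\le d\log(1+T/d)$, which yields the claim. ∎

## 5 Conclusion and Open Problems

The alternating regret bound for continuous Hedge follows from the identity $(p_t+p_{t+1})\tanh z_t=p_t-p_{t+1}$ and the fact that $\tanh$ has no quadratic term. A second scalar inequality gives the optimal rate for an extrapolated algorithm.

Both proofs rely on the loss being a log-ratio of densities, so they do not cover the separate results of Hait et al. on Follow-the-Regularized-Leader. We leave open whether extrapolating between two such iterates improves their dimension-free $\tilde O(T^{2/5})$ bound for smooth self-concordant losses on the Euclidean ball.
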